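# Critical discount factors for the growth of multi-seeded lattice structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Markov decision process in which the zero-temperature Ising model on the $N\times N$ torus is driven to the all-plus state by single spin flips. In the previously solved cases, one droplet and two stripes, the optimal policy changes at a single discount factor, $15/17$. We show that no finite list of thresholds, independent of $N$, covers the case of several droplets. For $N\ge10$, two-droplet configurations have at least $\lfloor N/2\rfloor-2$ distinct critical discount factors. With twelve droplets, the critical discount factors become dense in $(0,1)$ as $N\to\infty$. More generally, given finitely many disjoint compact sets of discount factors, we construct for all large $N$ a configuration in which each set selects a different region of the lattice. A policy that is optimal for one set earns an exponentially small fraction of the optimal value on the others.

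## 1 Introduction

When a random growth process is steered from outside, the best intervention may depend on how heavily delay is penalized. In a Markov decision process (MDP) this penalty is set by a discount factor $\lambda\in(0,1)$. The values of $\lambda$ at which the optimal actions change form the phase diagram of the control problem.

De Jongh, Boucherie and van Lieshout [2] introduced an MDP for the growth of the plus phase of the Ising model. In an auxiliary MDP describing one droplet, they found a single transition, at $\lambda_c=15/17$. De Jongh, Spitoni and Cirillo [1] proved that the same value is the only transition in an auxiliary MDP describing two stripes. For two droplets they compared three policies by simulation, and diagonal growth performed best. A single-cluster problem for Kawasaki dynamics is treated in [3].

These results raise the question whether a short list of thresholds describes the Ising MDP for all lattice sizes and all seeds. General theory does not answer it. A finite MDP has finitely many transitions [4, 5]. If rewards and transition probabilities can be chosen freely, a policy can be made optimal on many prescribed intervals [6]; see also [7]. In the Ising MDP, however, the dynamics and the reward are fixed, and only the lattice size and the seeds can be chosen.

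We show that the answer is negative. All our results concern the full Ising MDP of [1], in which any spin may be flipped.

For two droplets and $N\ge10$, we solve the Bellman equations at $\lfloor N/2\rfloor-2$ explicit configurations (Theorem 1). Each has a threshold below which diagonal growth is optimal and above which it is not. These thresholds are all different, and they accumulate at $104/209$.

With more droplets, any assignment of regions of the lattice to finitely many disjoint compact sets of discount factors can be realized, in the sense of Theorem 2. This holds for all large $N$, with a number of droplets that does not depend on $N$. In particular, for large $N$, one configuration of $18s+3$ droplets can have a transition in each of $s$ prescribed intervals, and twelve droplets suffice for one interval (Corollary 1).

The proofs use the merging of rectangles from bootstrap percolation [8] and Cramér's change of measure. The second construction makes the controller choose among independent chains, any one of which ends the process, as in the golf problem of [9].

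Section 2 defines the model and describes the effect of one flip. Sections 3 and 4 treat two droplets and many droplets. Section 5 discusses the scope of the results.

## 2 The model

### 2.1 The zero-temperature dynamics

Let $\Lambda=(\mathbb Z/N\mathbb Z)^2$, with the graph distance. We identify a configuration with its set of plus sites. For a field $h\in(0,1)$, a step of the zero-temperature Metropolis dynamics *updates* a uniformly chosen site: the site becomes plus if at least two of its neighbors are plus, and minus otherwise.

A site is *susceptible* if updating it changes it. Such a change is a *move*, and it is either the *birth* or the *death* of a plus. The next move occurs at a uniformly chosen susceptible site. Every move lowers the energy, so the dynamics ends in a *robust* configuration, one with no susceptible site. We call this configuration the *outcome*. A *droplet* is a rectangular component that does not wrap around the torus.

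A set is *closed* if no site outside it has two neighbors in it. Robust configurations are closed. We write $[\sigma]$ for the smallest closed set containing $\sigma$, and use three standard facts.

* **(F1)** Applying the same updates to two configurations preserves inclusion.
* **(F2)** If every site of a set of pluses has two neighbors in that set, these sites stay plus forever. We call them *permanent*.
* **(F3)** In $\mathbb Z^2$, the closure of two rectangles at distance at most 2 is their bounding box. A union of rectangles at mutual distances greater than 2 is closed.

We apply (F3) on the torus by lifting closed sets to $\mathbb Z^2$.

### 2.2 The Markov decision process

The states are the robust configurations. At each epoch the controller flips one spin or does nothing, and the next state is the outcome of the dynamics. Let $P$ be the resulting kernel. The reward is 1 at the all-plus state $\Lambda$, which we take to be absorbing, and 0 elsewhere.

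Let $\tau$ be the hitting time of $\Lambda$. After multiplication by $1-\lambda$, the value of a policy $\pi$ is
$$V^\pi_\lambda(\sigma)=\mathbb E^\pi_\sigma[\lambda^\tau].$$
The optimal value $V_\lambda$ is attained by a stationary deterministic policy, and randomized or history-dependent strategies do no better [10]. For $\sigma\ne\Lambda$,
$$V_\lambda(\sigma)=\max_a\ \lambda\sum_\eta P(\eta|\sigma,a)V_\lambda(\eta).\tag{1}$$
The maximizers are the *optimal actions* at $\sigma$. Equivalently, they maximize
$$Q(\sigma,a)=\frac{\lambda\sum_{\eta\ne\sigma}P(\eta|\sigma,a)V_\lambda(\eta)}{1-\lambda P(\sigma|\sigma,a)},\tag{2}$$
whose maximum is also $V_\lambda(\sigma)$.

We call $\lambda$ a *critical discount factor* of $\sigma$ if the set of optimal actions at $\sigma$ is not constant on any neighborhood of $\lambda$.

**Lemma 1.** *The function $V_\lambda$ is increasing under inclusion. If $\sigma\neq\Lambda$ and $V_\lambda(\sigma)>0$, every optimal action flips a minus site within distance 2 of $\sigma$.*

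*Proof.* Let $\sigma\subset\sigma'$. Every action at $\sigma$ can be matched by an action at $\sigma'$ that preserves the inclusion. By (F1), value iteration started from the indicator of the state $\Lambda$ therefore preserves monotonicity. An action not of the stated type has an outcome contained in $\sigma$, so it gives at most $\lambda V_\lambda(\sigma)$ in (1). ∎

From now on, a *flip* is an action of the type described in Lemma 1.

### 2.3 Remarks on the transition kernel

Flip a site $x$ in a robust configuration $\sigma$. Initially $x$ is susceptible, and every other susceptible site is a neighbor of $x$.

Suppose that $x$ has no neighbor in $\sigma$. Then the first move either removes $x$, which restores $\sigma$, or adds a site $y$ adjacent to both $x$ and $\sigma$. We call $y$ the *link*, and call all subsequent births *late*. If $x$ has a neighbor in $\sigma$, all births are called late. When there is no link, we put $y=x$.

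**Lemma 2.** *A late birth makes the new site and all its plus neighbors permanent. The outcome $\eta$ is one of $\sigma$, $[\sigma\cup\{y\}]$ and $[\sigma\cup\{x\}]$. Every intermediate configuration is contained in $\eta\cup\{x,y\}$.*

*Proof.* Once the link is born, or from the start if $x$ has a neighbor in $\sigma$, every plus is joined to $\sigma$ by a path of pluses. Births preserve this property. So do deaths, since a dying site lies outside $\sigma$ and has at most one plus neighbor.

At a late birth of a site $u$, join each plus neighbor of $u$ to $\sigma$ by a self-avoiding path that was present before the birth. These paths, together with $\sigma$ and $u$, satisfy (F2). This proves the first and last assertions.

Let $E=\{x,y\}\cap\eta$. A late-born site has two permanent plus neighbors, each of which belongs to $\sigma\cup E$ or had an earlier late birth. By induction, $\eta\subset[\sigma\cup E]$, and equality holds because $\eta$ is closed. Since $y\in[\sigma\cup\{x\}]$, the second assertion follows. ∎

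A *corridor* of $\sigma$ is a pair of adjacent rows, or of adjacent columns, that contains no plus. Each of its sites has only one neighbor outside it. Hence a birth in a corridor needs a plus neighbor in the corridor, and an empty corridor stays empty. We also note:

* **(F4)** If $x$ lies in a corridor, it initially has at most three susceptible neighbors, so $P(\sigma|\sigma,x)\ge1/4$.

Indeed, suppose that both neighbors of $x$ along the corridor are susceptible. Then the neighbor of $x$ outside the corridor has two neighbors in $\sigma$, so it belongs to $\sigma$ and is not susceptible.

The kernel for a single rectangle was studied in [2, Lemma 5.6]. We derive the part that we need.

**Lemma 3.** *Let $\sigma$ be one rectangle with side lengths in $[2,N-5]$. Let $\xi$ and $\zeta$ be the numbers of columns and rows that it gains after a flip at $x$.*

1. *If $x$ is diagonally adjacent to a corner, then $(\xi,\zeta)$ has the law*
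$$\mu(0,0)=\tfrac49,\qquad \mu(1,0)=\mu(0,1)=\tfrac19,\qquad \mu(1,1)=\tfrac13.$$
2. *If $x$ lies in a row of $\sigma$, then $\zeta=0$. At distance 1 we have $\xi\le1$ and $\mathbb P(\xi=1)\le2/3$. At distance 2 we have $\xi\le2$, $\mathbb P(\xi\ge1)\le1/2$ and $\mathbb P(\xi=2)\le1/3$. The symmetric statement holds for columns.*

*Proof.* For the first part, let the upper right corner be $(0,0)$ and let $x=(1,1)$. With probability $2/3$ a link is born, say $(1,0)$. The susceptible sites are then $x$, $(0,1)$ and $(1,-1)$. The outcome is $\sigma$ exactly when the next two moves remove $x$ and the link, which has probability $\frac13\cdot\frac12$. The site $x$ becomes permanent exactly when $(0,1)$ is updated before $x$, which has probability $\frac12$. Lemma 2 and symmetry give $\mu$.

In the second part, $x$ initially has at most two susceptible neighbors at distance 1, and exactly one at distance 2. For $\xi=2$ the link must be born, and then one of the two vertical neighbors of $x$ must be updated before $x$. This has probability at most $\frac12\cdot\frac23$. ∎

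## 3 The two-droplet case

### 3.1 The configurations

Let $N\ge10$ and $1\le d\le N/2-2$. Define $\sigma_d=A_d\cup B_d$ by
$$A_d=\{-2,-1,0\}\times\{d+3,\dots,N\},\qquad B_d=\{3,\dots,N-5\}\times\{3,\dots,N-d\}.$$
This configuration is robust. It has a horizontal corridor in rows $\{1,2\}$, and vertical corridors in columns $\{1,2\}$ and $\{N-4,N-3\}$.

The four sites $(1,1)$, $(-3,1)$, $(2,2)$ and $(N-4,2)$ are diagonally adjacent to a droplet and lie in two corridors. We call the flips at these sites *corner flips*.

```
 row  5    A A A . . B B B
      4    . . . . . B B B
      3    . . . . . B B B
      2    . . . . * . . .
      1    . . . * . . . .
      0    A A A . . . . .
     -1    A A A . . . . .
     -2    A A A . . B B B
```
*Figure 1. Columns $-2,\dots,5$ of $\sigma_2$, with two corner flips marked.*

### 3.2 Transition probabilities and values of the successors

It is convenient to use the variable
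$$g=\frac{3\lambda}{4-\lambda},\qquad\text{so that}\qquad\lambda=\frac{4g}{3+g}.$$
Suppose that $P(\sigma|\sigma,x)\ge1/4$ and that every other outcome has value at most $M>0$. Then (2) gives
$$Q(\sigma,x)\le gM,\tag{3}$$
with strict inequality if $P(\sigma|\sigma,x)>1/4$.

Let $\rho$ be the complement of one horizontal and one vertical corridor, that is, a square of side $N-2$.

**Lemma 4.** *The complement of one corridor has value $g$. The complement of the two vertical corridors of $\sigma_d$ has value $g^2$. The value of $\rho$ is*
$$W=\frac{2g\,\bigl(b+(11-b)g\bigr)}{27-5g}>g^2,\tag{4}$$
*where $b$ depends only on $N$ and satisfies $\frac{20}3\le b\le\frac{20}3+12\cdot2^{3-N}<7$.*

*Proof.* In the first two configurations, every flipped site has three susceptible neighbors. By Lemma 2, its corridor is filled with probability $3/4$, and otherwise nothing changes. This gives the values $g$ and $g^2$.

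Place the corridors of $\rho$ in rows and columns $\{1,2\}$. A flip lying in only one corridor has $Q\le g^2$, by (F4) and (3). By symmetry it remains to consider $x=(1,1)$.

With probability $2/3$ a link is born, say $(0,1)$. The susceptible sites are then $x$, $(1,0)$, $(0,2)$ and $(-1,1)$. If $x$ dies at the next move, they are $(0,1)$, $(0,2)$ and $(-1,1)$. Thus
$$P(\rho|\rho,x)=\tfrac13+\tfrac23\cdot\tfrac14\cdot\tfrac13=\tfrac7{18}.$$

Given this link, $x$ becomes permanent exactly when one of $(1,0)$, $(1,2)$ and $(2,1)$ is born before $x$ is updated. Until this is decided:

* $(1,0)$ is susceptible;
* $(1,2)$ is susceptible once $(0,2)$ is plus;
* $(2,1)$ is susceptible once $(3,1)$ is plus.

If we ignore $(2,1)$, the probability that $x$ becomes permanent is $\frac13+\frac13\cdot\frac23=\frac59$.

For $(3,1)$ to become plus in time, the pluses in the horizontal corridor must advance $N-3$ columns to the left, around the torus. Each advance requires one of two given sites to be updated before both $x$ and $(1,0)$. The true probability therefore lies in $[\frac59,\frac59+2^{3-N}]$.

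Put $b=18\,P(\Lambda|\rho,x)$, which then satisfies the stated bounds. With the remaining probability $(11-b)/18$, the outcome is the complement of one corridor. Expression (2) gives $Q(\rho,x)=W$. This flip is optimal because
$$W-g^2=\frac{g(1-g)(2b-5g)}{27-5g}>0.\qquad ∎$$

**Lemma 5.** *A corner flip at $\sigma_d$ leaves the state unchanged with probability $4/9$. It leads to states of values $g$, $W$ and $g^2$ with respective probabilities*
$$\frac{3+e}9,\qquad\frac{1-e}9,\qquad\frac19 .$$
*Here $e$ does not depend on $\lambda$, and $0\le e\le\frac34\,3^{-d}$. For fixed $N$ and a fixed corner flip, $e$ is strictly decreasing in $d$.*

*Proof.* Reflections reduce each corner flip to $x=(1,1)$, possibly after exchanging the widths of the droplets. We only use that both widths are at least 2. The first move is the death of $x$, the birth of $(0,1)$, or the birth of $(1,0)$, each with probability $1/3$.

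**The outcomes.** By Lemma 2 there are three outcomes other than $\sigma_d$.

* $[\sigma_d\cup\{x\}]$ is the complement of one corridor, and has value $g$.
* $[\sigma_d\cup\{(1,0)\}]$ is a translate of $\rho$, and has value $W$.
* $\sigma'=[\sigma_d\cup\{(0,1)\}]$ is obtained by adding one row to $A_d$.

Lemmas 1 and 4 give $V_\lambda(\sigma')\le g^2$. In $\sigma'$, the flip at $(1,d+4)$ has three susceptible neighbors, and it leads to the complement of one corridor with probability $3/4$. Hence $V_\lambda(\sigma')=g^2$.

**The probabilities.** For either link, the conditional probability of returning to $\sigma_d$ is $\frac13\cdot\frac12$, as in Lemma 3.

Suppose that the link is $(0,1)$. The only site outside $\sigma'\cup\{x\}$ with two neighbors in that set is $(1,0)$. So $x$ becomes permanent exactly when $(1,0)$ is updated before $x$, which has probability $1/2$.

Suppose that the link is $(1,0)$, and let $q$ be the probability that $x$ becomes permanent. This certainly happens if $(0,1)$ is updated before $x$, so $q\ge1/2$.

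Until $(1,-d)$ is born or one of $x$ and $(0,1)$ is updated, the susceptible sites are $x$, $(0,1)$ and the next site down in column 1. Thus $(1,-d)$ is reached first with probability $3^{-d}$. If it is not reached first, $x$ becomes permanent with conditional probability $1/2$. If it is, the conditional probability is at most $3/4$: when $x$ is updated before its three minus neighbors, it dies and leaves the horizontal corridor empty.

Hence $q\le\frac12+\frac14\,3^{-d}$. The stated probabilities follow with $e=3(q-\frac12)$.

**Strict monotonicity.** The number $(3+e)/9$ is the probability that $x$ belongs to the outcome. Since $\sigma_{d+1}\subset\sigma_d$, we may compare the two outcomes by (F1). With positive probability the updates begin with
$$(1,0),(1,-1),\dots,(1,-d),\ (2,-d),\dots,(2,0),(2,1),\ x.$$
Starting from $\sigma_d\cup\{x\}$, all these updates except the last are births, and $x$ becomes permanent. Starting from $\sigma_{d+1}\cup\{x\}$, nothing is born in column 2. Then $x$ dies, and the horizontal corridor stays empty. The inequality between the two probabilities is therefore strict. ∎

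### 3.3 The optimal policy

**Theorem 1.** *Let $N\ge10$. There are numbers*
$$\tfrac{15}{17}>\lambda_1>\lambda_2>\dots>\lambda_{\lfloor N/2\rfloor-2}>0,$$
*depending on $N$, with the following properties.*

1. *If $\lambda<\lambda_d$, every optimal action at $\sigma_d$ is a corner flip.*
2. *If $\lambda>\lambda_d$, every optimal action at $\sigma_d$ flips a site of a vertical corridor at distance 1 from a droplet.*

*In particular, $\lambda_d$ is a critical discount factor of $\sigma_d$. Moreover, $\lambda_d\to104/209$ as $d\to\infty$, uniformly in $N\ge2d+4$.*

*Proof.* We first compute the maximum of $Q(\sigma_d,x)$ over the flips that are not corner flips. The other four sites that lie in two corridors are at distance at least 3 from $\sigma_d$, so Lemma 1 excludes them.

If $x$ lies only in the horizontal corridor, both vertical corridors stay empty. By (F4), (3) and Lemmas 1 and 4, we get $Q\le g^3<gW$.

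Now let $x$ lie outside the horizontal corridor. That corridor and at least one vertical corridor stay empty, so every outcome has value at most $W$. There are two cases.

* If $x$ lies in a vertical corridor, (F4) applies.
* Otherwise $x$ lies below $A_d$ or above $B_d$. Its vertical neighbor pointing away from that droplet is a minus site with no neighbor in $\sigma_d$. So $x$ has at most three susceptible neighbors, and at most two if it is at distance 1.

In both cases (3) gives $Q\le gW$. At distance 2 the inequality is strict, because the state can also return to $\sigma_d$ after the link is born. Equality thus requires $x$ to lie in a vertical corridor at distance 1. It holds for $x=(1,d+4)$, which leads to a translate of $\rho$ with probability $3/4$.

For a corner flip, Lemma 5 gives
$$Q=\frac{4g}{27-7g}\bigl((3+e)g+(1-e)W+g^2\bigr).$$
Inserting (4), we obtain
$$Q-gW=\frac{2g^2(1-g)}{(27-7g)(27-5g)}\Bigl(162-23b+(54-4b)e-(67-7b)g\Bigr).\tag{5}$$
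Let $e_d$ be the largest value of $e$ among the four corner flips. It is strictly decreasing in $d$. Since $b<7$, the numbers $162-23b$, $54-4b$ and $67-7b$ are positive. For the best corner flip, (5) therefore changes sign from positive to negative at
$$g_d=\frac{162-23b+(54-4b)e_d}{67-7b}>0,$$
and $g_d$ is strictly decreasing in $d$.

From $b\ge20/3$ and $e_d\le1/4$ we get $g_d<4/5$. Thus $\lambda_d=4g_d/(3+g_d)$ satisfies $\lambda_d<16/19<15/17$ and has the two stated properties. As $d\to\infty$, we have $e_d\to0$ and $b\to20/3$. Hence $g_d\to26/61$ and $\lambda_d\to104/209$. ∎

## 4 The many-droplet case

We now build several separate chains of droplets, which we call *relays*. A relay is completed by closing a sequence of diagonal gaps, and completing any relay fills the torus. The exponential costs of the gaps add up. By choosing their sizes and slopes, we can prescribe how the costs of the relays compare as $\lambda$ varies.

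### 4.1 The cost of a diagonal gap

For $\lambda\in(0,1)$ and $|\theta|\le1/2$, put
$$w=\frac{\lambda}{27-11\lambda},\qquad S=\sqrt{w+(1-w)\theta^2},\qquad z_1=\frac{1-S}{3(S-\theta)},\qquad z_2=\frac{1-S}{3(S+\theta)}.$$
Since $S^2-\theta^2=w(1-\theta^2)$, we have $(1+3z_1)(1+3z_2)=1/w$. It follows that
$$\lambda(4+z_1+z_2+3z_1z_2)=9,\qquad \frac{z_1(1+3z_2)}{z_2(1+3z_1)}=\frac{1+\theta}{1-\theta}.\tag{6}$$
Thus
$$\tilde\mu(\xi,\zeta)=\lambda z_1^\xi z_2^\zeta\,\mu(\xi,\zeta)$$
is a probability measure. Its mean is $\nu\,(1+\theta,1-\theta)$, where $\nu>0$ is continuous in $(\lambda,\theta)$. Define
$$F_\theta(\lambda)=(1+\theta)\log z_1+(1-\theta)\log z_2 .$$

**Lemma 6.** *Let $K\subset(0,1)$ be compact. There is $\theta_0\in(0,1/2]$ with the following properties.*

1. *If $\lambda\in K$ and $|\theta|\le\theta_0$, then $z_1,z_2>1$, and every flip in Lemma 3 satisfies $\lambda\,\mathbb E[z_1^\xi z_2^\zeta]\le1$.*
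2. *The functions $F_\theta$, $|\theta|\le\theta_0$, span a dense subspace of $C(K)$.*

*Proof.* A diagonal flip gives equality in the first assertion, by (6). At $\theta=0$ we have $z_1=z_2=z>1$, because $w<1/16$. For $z>1$,
$$\max\Bigl\{\frac{1+2z}3,\ \frac12+\frac z6+\frac{z^2}3\Bigr\}<\frac{4+2z+3z^2}9=\frac1\lambda .$$
By compactness, the left side stays below $1/\lambda$ on $K$ when $z$ is replaced by $z_1$ or $z_2$ and $\theta$ is small. Together with Lemma 3, this proves the first assertion.

Differentiating the first identity in (6) and using the second gives
$$(1+\theta)\,\partial_\theta\log z_1+(1-\theta)\,\partial_\theta\log z_2=0.$$
Therefore, with $\vartheta=\theta/\sqrt{1-\theta^2}$,
$$\partial_\theta F_\theta=\log\frac{S+\theta}{S-\theta}=2\operatorname{arsinh}\bigl(\vartheta\,w^{-1/2}\bigr).$$

Suppose that a finite signed measure on $K$ annihilates $F_\theta$ for all $|\theta|\le\theta_0$. It then annihilates $\operatorname{arsinh}(\vartheta w^{-1/2})$ for all small $\vartheta$. Every odd Taylor coefficient of arsinh is nonzero, so the measure annihilates $w^{-j-1/2}$ for every integer $j\ge0$.

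The function $1/w=27/\lambda-11$ is continuous, positive and injective on $K$. By the Weierstrass theorem, the functions $w^{-j-1/2}$ span a dense subspace, so the measure is zero. The Hahn–Banach and Riesz theorems give the second assertion. ∎

### 4.2 The relays

Fix integers $t\ge3$ and $m\ge1$, let $N$ be large, and put
$$D=3m+3,\qquad L=\frac N{tD},\qquad T=\Bigl\lfloor\frac L{100}\Bigr\rfloor .$$
Write $\langle i,j\rangle$ for the set of integers in $[iL,jL)$, read modulo $N$. For $1\le r\le m$, define the following *model rectangles*.

* The *core* $R_r$ is $\langle0,3r\rangle^2$.
* The *target* $G_r$ is $\langle3r,3r+2\rangle^2$ with its $X_r$ leftmost columns and $Y_r$ lowest rows removed. Here $1\le X_r,Y_r\le L$.
* The *bar* $H_r$ is $\langle3r+1,3r+3\rangle\times\langle0,1\rangle$ for $r<m$. The last bar is longer: $H_m=\langle3m+1,2D-1\rangle\times\langle0,1\rangle$.
* The bar $H'_r$ is the mirror image of $H_r$ in the diagonal.

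The model of *stage* $r$ consists of $R_r$ and of $G_j,H_j,H_j'$ for $r\le j\le m$.

```
   H . . . . . . . .
   H . . . . . G G .
   . . . . . . G G .
   H . . . . . . . .
   H . . G G . . . .
   . . . G G . . . .
   R R R . . . . . .
   R R R . . . . . .
   R R R . H H . H H
```
*Figure 2. Stage 1 for $m=2$, in blocks of side $L$. The last two bars continue beyond the picture, and the gaps $(X_r,Y_r)$ are not drawn.*

For $c=1,\dots,t$, *relay $c$* is defined by adding $cD$ to all the arguments of $\langle\cdot,\cdot\rangle$, with its own gaps $(X_{c,r},Y_{c,r})$. The initial configuration $\sigma$ consists of the $t$ relays in stage 1. It has $t(3m+1)$ droplets.

Whatever stages the relays are in, their model rectangles are at mutual distances greater than $L$, except for the pair $(R_r,G_r)$ of each relay. Within one relay this can be read off from the definition. For different relays, note that every rectangle of relay $c$ other than $H_m$ has its columns in $\langle cD,cD+D-1\rangle$. The same holds for the rows of every rectangle other than $H'_m$.

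It remains to compare $H_m$ of relay $c$ with $H'_m$ of relay $c'\neq c$. Their columns are separated unless $c'\equiv c+1$ modulo $t$, and their rows are separated unless $c\equiv c'+1$. As $t\ge3$, these congruences cannot both hold. In particular, $\sigma$ is robust.

**Lemma 7.** *For large $N$, the following holds during the first $2T$ flips, until $\Lambda$ is reached.*

1. *After $k$ flips, each relay is in some stage. Its rectangles contain their models and exceed them by at most $2k$ on each side.*
2. *Each flip is within distance 2 of exactly one relay. This relay evolves as it would in the absence of the others, and the others do not change, unless the flip ends its stage $m$. In that case we call the relay completed, and the outcome is $\Lambda$.*

*Proof.* We use induction on $k$, and write $\hat R_r,\hat G_j,\hat H_j,\hat H'_j$ for the current rectangles. Since $4T\le L/25$, all pairs other than $(\hat R_r,\hat G_r)$ remain at distance greater than $L/2$.

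Consider first one relay alone. By Lemma 2, a flip either leaves it unchanged or replaces it by its closure with one further site $u$ within distance 2. By (F3), this closure is found as follows.

First enlarge a rectangle within distance 2 of $u$ so that it contains $u$. Each side moves by at most 2. If $\hat R_r$ and $\hat G_r$ are now within distance 2, their bounding box meets $\hat H_r$ and $\hat H'_r$. These four rectangles are then replaced by their bounding box, and stage $r$ ends.

For $r<m$, the bounding box of the four models is $R_{r+1}$. The relay is thus in stage $r+1$, and we repeat the merging step if necessary. For $r=m$, the bounding box in relay $c$ contains $\langle cD,(c+2)D-1\rangle^2$.

Now restore the other relays and use the same updates. If the relay alone is not completed, then by Lemma 2 it stays at distance greater than 2 from the others throughout the relaxation. They therefore do not interact.

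If it is completed, (F1) shows that the outcome contains $\langle cD,(c+2)D-1\rangle^2$. This square meets the last two bars of relay $c+1$. The outcome is closed, so it also contains $\langle cD,(c+3)D-1\rangle^2$. Continuing around the torus gives $\Lambda$. ∎

### 4.3 The value of a relay

Fix $K$ and $\theta_0$ as in Lemma 6. Fix also numbers $\alpha_{c,r}>0$ and $|\theta_{c,r}|\le\theta_0$. For $n=\varepsilon N$, set
$$X_{c,r}=\lceil n\alpha_{c,r}(1+\theta_{c,r})\rceil,\qquad Y_{c,r}=\lceil n\alpha_{c,r}(1-\theta_{c,r})\rceil,\qquad \Phi_c=\sum_{r=1}^m\alpha_{c,r}F_{\theta_{c,r}}.$$
Let $\tau_c$ be the number of flips used to complete relay $c$ alone, and put
$$\Gamma_c(\lambda)=\sup\ \mathbb E[\lambda^{\tau_c};\ \tau_c\le T].$$
The supremum is over all randomized, history-dependent strategies consisting of flips.

**Lemma 8.** *For every sufficiently small fixed $\varepsilon>0$, uniformly in $\lambda\in K$ as $N\to\infty$,*
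$$\Gamma_c(\lambda)=\exp\bigl(-n\Phi_c(\lambda)+O(n^{2/3})\bigr).$$

*Proof.* We omit the index $c$ from the gap parameters, and write $z_{1,r},z_{2,r},\nu_r$ for the quantities associated with $\theta_r$.

**Upper bound.** A flip has *level* $r$ if it is within distance 2 of $\hat R_r$ or $\hat G_r$, or, for $r\ge2$, of $\hat H_{r-1}$ or $\hat H'_{r-1}$. There is one exception: when the current core and its target are within distance 4 of each other, flips near either of them have no level. Flips near the last two bars have no level either.

For a flip that has a level, the closure of the nearby rectangle with the flipped site is at distance greater than 2 from all other rectangles. So this rectangle evolves as in Lemma 3.

If the $k$th flip has level $r$ and gain $(\xi,\zeta)$, put $Z_k=z_{1,r}^\xi z_{2,r}^\zeta$. If it has no level, put $Z_k=1$. By Lemma 6, the process $\lambda^kZ_1\cdots Z_k$, stopped at $\min(\tau_c,T)$, is a supermartingale.

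Suppose that $\tau_c\le T$, and fix $r$. Consider the first moment, possibly between two merging steps, at which $\hat R_r$ exists and is within distance 4 of $\hat G_r$. At most three columns and three rows then separate them.

For $r\ge2$, the right side of $\hat R_r$ was inherited from $\hat H_{r-1}$, and its top side from $\hat H'_{r-1}$. For $r=1$ these sides belong to the core from the start. Initially they were separated from the left and bottom sides of $G_r$ by $X_r$ columns and $Y_r$ rows. Up to the moment considered, only flips of level $r$ have moved these four sides.

The flips of level $r$ have therefore gained at least $X_r-3$ columns and $Y_r-3$ rows. Optional stopping gives
$$\Gamma_c(\lambda)\le\prod_{r=1}^m z_{1,r}^{\,3-X_r}z_{2,r}^{\,3-Y_r}\le\exp\bigl(-n\Phi_c(\lambda)+O(1)\bigr).$$

**Lower bound.** Always flip the site diagonally adjacent to the upper right corner of the core. By (F1), the core grows at least as much as it would alone under the same updates. By Lemma 3, these gains of the core alone are independent with law $\mu$.

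Let $\Sigma_k$ be a sum of $k$ such gains. Stage $r$ ends no later than the first $k$ at which $\Sigma_k\ge(X_r,Y_r)$ in both coordinates. Put
$$k_r=\lceil(n\alpha_r+n^{2/3})/\nu_r\rceil .$$
For small $\varepsilon$ and large $N$, we have $\sum_rk_r\le T$ for all $\lambda\in K$.

Under $\tilde\mu$, Chebyshev's inequality shows that both coordinates of $\Sigma_{k_r}-(X_r,Y_r)$ lie in $[0,2n^{2/3}]$ with probability at least $1/2$, for large $N$ and uniformly on $K$. Changing the measure back to $\mu$, we obtain
$$\lambda^{k_r}\,\mathbb P\bigl(\Sigma_{k_r}\ge(X_r,Y_r)\bigr)\ \ge\ \tfrac12\,z_{1,r}^{-X_r-2n^{2/3}}z_{2,r}^{-Y_r-2n^{2/3}} .$$
This estimate holds conditionally on the history at the start of stage $r$. Multiplying over $r$ gives the lower bound. ∎

### 4.4 The optimal policy

**Theorem 2.** *Let $t\ge3$, and let $J_1,\dots,J_t$ be pairwise disjoint compact subsets of $(0,1)$, some of which may be empty. There are an integer $k$ and a constant $\gamma>0$ such that, for all sufficiently large $N$, there is a robust configuration $\sigma$ of $k$ droplets with the following properties. The droplets form $t$ groups at mutual distances at least $\gamma N$, and:*

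1. *If $\lambda\in J_c$, every optimal action at $\sigma$ flips a site within distance 2 of group $c$.*
2. *If $\pi$ is an optimal policy for some $\lambda\in J_c$, and $\lambda'\in J_{c'}$ with $c'\ne c$, then*
$$V^\pi_{\lambda'}(\sigma)\le \exp(-\gamma N)\,V_{\lambda'}(\sigma).$$

*Proof.* **Choice of the gaps.** Let $K=\bigcup_cJ_c$. The indicator function of $K\setminus J_c$ is continuous on $K$. By Lemma 6, it is uniformly within $1/4$ of a finite sum $\sum_{r=1}^m\alpha_{c,r}F_{\theta_r}$. We may use one list $\theta_1,\dots,\theta_m$ for all $c$.

Add the same large constant to all the coefficients. This makes them positive and does not change the differences between the sums. With $\Delta=1/2$, we obtain
$$\Phi_{c'}\ge\Phi_c+\Delta\quad\text{on }J_c,\qquad\text{for all }c'\ne c.\tag{7}$$
The rest of the proof uses only that (7) holds for some $\Delta>0$.

Let $\sigma$ be the corresponding configuration, with the relays as groups. Choose $\varepsilon$ so small that Lemma 8 applies and that, for large $N$, we have $\lambda^T\le \exp(-n(\Phi_c(\lambda)+\Delta))$ on $K$ for every $c$. By Lemmas 7 and 8, for large $N$ and all $\lambda\in J_c$,
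$$\lambda^T+\sum_{c'\ne c}\Gamma_{c'}(\lambda)\ \le\ \exp(-n\Delta/2)\,\Gamma_c(\lambda)\ \le\ \exp(-n\Delta/2)\,V_\lambda(\sigma).\tag{8}$$

**Proof of assertion 1.** Let $\lambda\in J_c$. We prove the assertion at every state $\sigma'\ne\Lambda$ that can be reached from $\sigma$ by at most $T$ flips, all made at relay $c$. By Lemma 1, $V_\lambda(\sigma')\ge V_\lambda(\sigma)>0$.

Suppose that some optimal action at $\sigma'$ is a flip at another relay. Take this action and continue optimally. On the event $\{\tau\le T\}$, one of the relays is completed.

By Lemma 7, the flips made at any one relay, listed in order, form a randomized strategy for that relay alone. Indeed, the evolution of the other relays can be generated from independent auxiliary randomness. Hence completion of a relay $c'\ne c$ contributes at most $\Gamma_{c'}(\lambda)$ to $\mathbb E[\lambda^\tau;\tau\le T]$.

If relay $c$ is completed, at least one flip has been spent elsewhere. The strategy induced on relay $c$ can also be run from $\sigma'$ without touching the other relays. This event therefore contributes at most $\lambda V_\lambda(\sigma')$. Altogether,
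$$V_\lambda(\sigma')\le\lambda V_\lambda(\sigma')+\lambda^T+\sum_{c'\neq c}\Gamma_{c'}(\lambda).$$
By (8), this implies $1-\lambda\le \exp(-n\Delta/2)$, which fails on all of $K$ when $N$ is large.

**Proof of assertion 2.** By the previous step, $\pi$ acts only on relay $c$ during the first $\min(\tau,T)$ epochs. Therefore
$$V^\pi_{\lambda'}(\sigma)\le\Gamma_c(\lambda')+(\lambda')^T .$$
Apply (8) at $\lambda'\in J_{c'}$, and take $\gamma=\min\{\varepsilon\Delta/2,\ 1/(tD)\}$. ∎

**Corollary 1.** *Let $I_1,\dots,I_s$ be disjoint nonempty open subintervals of $(0,1)$. For all sufficiently large $N$, there is a robust configuration of $18s+3$ droplets such that, for each $j$, no action is optimal at this configuration throughout $I_j$. In particular, it has a critical discount factor in every $I_j$. For $s=1$, twelve droplets suffice.*

*Proof.* Choose two points in each interval, and put one in $J_1$ and the other in $J_2$. Let $t=3$ and $J_3=\emptyset$. The space $C(K)$ has dimension $2s$, so by Lemma 6 it has a basis of $2s$ functions $F_\theta$. We may thus take $m=2s$ in the proof of Theorem 2, which gives $3(3m+1)=18s+3$ droplets. The sets of optimal actions at the two points of each interval are disjoint.

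Now let $s=1$. The functions $F_\theta$ are positive and span $C(K)$, so some ratio $F_\theta/F_0$ takes different values at the two points. Choose $\alpha$ strictly between these values, and let $J_1$ be the point with the smaller ratio. Take $m=1$ and
$$\Phi_1=F_\theta,\qquad\Phi_2=\alpha F_0,\qquad\Phi_3=2\alpha F_0.$$
Then (7) holds for some $\Delta>0$, and the configuration has twelve droplets. ∎

## 5 Conclusions

The description of the optimal policy by a single threshold, obtained in [1] for two stripes, does not extend to two droplets. There the number of critical discount factors grows at least linearly in $N$. The cause is that a merger at distance $d$ from a corner can rescue a spin flipped at that corner, and this shifts the balance between diagonal and straight growth.

With twelve droplets, no fixed interval of discount factors admits a common optimal policy once $N$ is large. This includes intervals of the forms $(0,\lambda_0)$ and $(\lambda_0,1)$. Thus, in the two limits $\lambda\downarrow0$ and $\lambda\uparrow1$ discussed in [1], the optimal policy does not stabilize uniformly in the lattice size.

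Our examples use droplets with a side of order $N$, so they do not contradict the simulations of [1], which start from small seeds. We have not shown that an optimal policy started from small seeds visits these configurations. We also do not know whether twelve droplets can be reduced to two in Corollary 1.

## References

[1] M. C. de Jongh, C. Spitoni and E. N. M. Cirillo. Optimal strategies for the growth of dual-seeded lattice structures. arXiv:2512.13467, 2025.

[2] M. C. de Jongh, R. J. Boucherie and M. N. M. van Lieshout. Controlling the low-temperature Ising model using spatiotemporal Markov decision theory. arXiv:2501.03668, 2025.

[3] S. Baldassarri and M. C. de Jongh. Optimal strategies for controlled growth in metastable Kawasaki dynamics. arXiv:2603.18903, 2026.

[4] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics* 33, 1962.

[5] R. D. Smallwood. Optimum policy regions for Markov processes with discounting. *Operations Research* 14, 1966.

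[6] J. Grand-Clément and M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036, 2023.

[7] E. Lehrer, E. Solan and O. N. Solan. The value functions of Markov decision processes. arXiv:1511.02377, 2015.

[8] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A* 21, 1988.

[9] I. Dumitriu, P. Tetali and P. Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics* 16, 2003.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
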